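# The "Nursevendor" Theorem: A Short Proof Based on the Last Scheduled Nurse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the staffing model of Green, Savin and Savva, each nurse is absent with a probability that depends on how many nurses are scheduled. For a logistic absenteeism rate satisfying two upper bounds, those authors show that a greedy search finds the optimal staffing level, and that a self-consistent planner who treats the rate as fixed never staffs above it. We give a short, self-contained proof of both conclusions and of the accompanying monotonicity properties. Optimality of the greedy search follows, under slightly weaker bounds, from one formula for the value of the last scheduled nurse. That the self-consistent planner never staffs above an optimal level follows from one line of inequalities, and requires only a non-increasing absenteeism rate.

## 1. Introduction and Literature Review

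A hospital that adds a nurse to a shift may gain twice. It has one more person who may come to work, and the prospect of a lighter workload may improve attendance among the others. The second gain complicates planning, because it is no longer evident that each additional nurse is worth less than the previous one.

Green, Savin and Savva (2011, 2013), henceforth GSS, document this effect and build it into a newsvendor model with binomial supply. Their main theorem concerns a logistic absenteeism rate that obeys two upper bounds, and it has two parts. Their Proposition 2 identifies the optimal staffing level and its response to costs and demand. Their Proposition 3 shows that a planner who overlooks the effect can err only toward understaffing. The proofs occupy displays (A20)–(A42) and (A47)–(A52) and draw on a separate analysis of constant absenteeism. They expand a second difference of the cost into single and double integrals of binomial sums, which are then bounded.

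All numbering here refers to the 2011 manuscript. We have not compared our argument with the text of the journal version. As we recall it, that version already admits general convex absenteeism rates, so we claim no novelty for this extension.

The later work known to us treats other models. Wang and Gupta (2014) allow absence rates to differ across nurses, and Ryu and Jiang (2019) take a distributionally robust approach. Chen et al. (2026, Lemma 2) prove convexity of the expected shortage at a fixed rate by adding one Bernoulli trial at a time, a device we also use. Planners who ignore the effect of their decisions on the data appear in Cooper et al. (2006), Lee et al. (2012) and Perdomo et al. (2020). The last of these compares the true cost with a cost in which the distribution is held fixed, as we do for understaffing. We also borrow two standard ideas: differentiating one trial at a time, as in Russo (1981), and ordering minimizers by comparing increments, as in Topkis (1978). No result from any of these papers is assumed.

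The model, the theorem and the plan of proving discrete convexity are due to GSS. This note contributes three simplifications:

1. We write the value of the last scheduled nurse as a sum of terms whose monotonicity in the absenteeism rate can be read off directly. Each of the two bounds controls one kind of term (Lemma 1).

2. For a convex, non-increasing rate satisfying these bounds, a three-line comparison replaces the integral expansion (Proposition 1).

3. We separate understaffing from convexity. The comparison with an optimal staffing level holds for every non-increasing rate and needs neither bound (Proposition 2).

Section 2 sets out the model and the results, and Section 3 compares the two arguments. Complete proofs are in the Appendix.

## 2. Endogenous Absenteeism: Model and Results

A unit schedules $y\in\{0,1,2,\dots\}$ nurses at cost $w_r>0$ each. It turns out to need $T$ nurses, and it pays $w_e>0$ for each one it lacks. The demand $T$ is a non-negative integer random variable with mass function $p_T$ and distribution function $F_T$. Its mean is finite, since otherwise every schedule has infinite cost.

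Let $U_1,U_2,\dots$ be uniform on $(0,1)$, independent of each other and of $T$. At absenteeism rate $g$, nurse $i$ attends if $U_i>g$. The number $N(y,g)$ who attend among the first $y$ is then binomial with parameters $y$ and $1-g$. It is non-decreasing in $y$ and non-increasing in $g$. The expected shortage is

$$L(y,g)=\mathbf E\,\big(T-N(y,g)\big)^+ .$$

The actual rate is a non-increasing function $\gamma(y)$ with values in $(0,1)$, and the unit minimizes

$$W(y)=w_r y+w_e\,\ell(y),\qquad \ell(y)=L(y,\gamma(y)). \tag{1}$$

GSS use the logistic rate

$$\gamma(y)=\frac1{1+e^{\alpha+\beta y}},\qquad \alpha,\beta\ge 0. \tag{2}$$

### 2.1. Fixed Absenteeism Rate: The Value of the Last Nurse

Nurse $y$ lowers the shortage by one exactly when she attends and the first $y-1$ nurses leave some demand uncovered. For $y\ge1$, her value is therefore

$$D(y,g):=L(y-1,g)-L(y,g)=(1-g)\,\mathbf P\big(T>N(y-1,g)\big). \tag{3}$$

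**Lemma 1.** *a) $D(y,g)$ is non-increasing in $y$, and $L(y,g)$ is non-decreasing and convex in $g$.*

*b) Suppose that $y\ge2$ and $b\in(0,1)$ satisfy*

$$yb\le 2\qquad\text{and}\qquad y\,p_T(y-1)(1-b)^{y-1}\ge \mathbf P(T\ge y-1). \tag{4}$$

*Then $D(y,g)$ is non-decreasing in $g$ on $[0,b]$.*

Higher absenteeism makes the last nurse less likely to come but more likely to be needed. Under (4), the second effect prevails.

### 2.2. Endogenous Absenteeism Rate: The Greedy Search

The greedy search adds nurses until the cost stops falling. It ends at

$$y^*=\min\{y: W(y+1)\ge W(y)\}=\min\Big\{y:\ \ell(y+1)-\ell(y)\ge-\frac{w_r}{w_e}\Big\}, \tag{5}$$

which exists because $W(y)\ge w_ry\to\infty$. The sufficient condition of GSS, their (27), is

$$\gamma(y)\le\min\Big(\frac2y,\gamma_T(y)\Big),\qquad 
\gamma_T(y)=1-\min\left(1,\Big(\frac{\mathbf P(T\ge y-2)}{y\,p_T(y-1)+p_T(y-2)}\Big)^{\frac1{y-1}}\right). \tag{6}$$

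It is defined for $y\ge2$, and we impose it only there. A positive number divided by zero is read as $\infty$. Any convention may be used for $0/0$.

**Proposition 1.** *Let $\gamma$ be non-increasing.*

*a) Suppose that $\gamma$ is convex, that $\gamma(0)\le\frac12$, and that (4) holds with $b=\gamma(y)$ for all $y\ge\max(2,y^*+1)$. Then $y^*$ is the smallest minimizer of $W$.*

*b) The assumptions of a) hold if $\gamma$ is given by (2) and satisfies (6) for all $y\ge\max(2,y^*)$.*

*c) Neither $y^*$ nor the smallest minimizer of $W$ decreases when $w_r/w_e$ is lowered, or when $F_T$ is replaced by a pointwise smaller distribution function.*

Together, the three parts contain Proposition 2 of GSS. Part c) does not need the assumptions of part a), and the bound on $\gamma(0)$ is used only when $y^*=0$.

### 2.3. Endogenous Absenteeism Rate: Myopic vs. Optimal Staffing

A myopic planner takes the observed rate as fixed and staffs accordingly. As in equation (31) of GSS, a level $m$ is *self-consistent* if the rate it produces leads this planner to choose $m$ again:

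$$m=\min\Big\{y:\ \mathbf P\big(T\le N(y,\gamma(m))\big)\ge1-\frac{w_r}{w_e(1-\gamma(m))}\Big\}. \tag{7}$$

GSS denote such a level by $y^{\mathrm{ML}}$ and write the probability as a binomial sum.

**Proposition 2.** *Let $\gamma$ be non-increasing and let $m$ satisfy (7). Then every minimizer of $W$ is at least $m$. In particular, $m\le y^*$ under the assumptions of Proposition 1a) or 1b).*

The last assertion contains Proposition 3 of GSS. The myopic planner already finds every cut in staff unprofitable, and a cut can only look worse once its effect on attendance is counted.

## 3. Discussion

Lemma 1b) corresponds to inequality (A34) of GSS, whose left-hand side equals $g\,\partial_gD(y+1,g)$ at $g=\gamma$. They also treat two or more absences separately, but they do so after differentiating, which leaves a signed sum to be estimated in (A35)–(A41). Splitting the event in (3) before differentiating makes those estimates unnecessary. Likewise, expressing all shortages through a roster of $y-1$ nurses reduces their (A23)–(A33) to our (A3).

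The second inequality in (4) is weaker than the corresponding bound in (6), and the difference matters for bounded demand. If $M$ is the largest possible value of $T$, then $\gamma_T(M+2)=0$, so (6) always fails at $y=M+2$. The second inequality in (4) holds automatically for every $y\ge M+2$.

The bounds on absenteeism thus serve only to guarantee that the greedy search does not stop too early. The direction of the myopic planner's error depends on neither those bounds nor the logistic form. As in GSS, the comparison is a weak inequality: the myopic level is itself optimal when $\gamma$ is constant.

## Appendix

### Proof of Lemma 1

a) The probability in (3) is non-increasing in $y$, which gives the first claim.

The second claim is trivial for $y=0$. For $y\ge1$, give each nurse $i$ her own absence probability $g_i$. The expected shortage is affine in $g_i$, with slope equal to the probability that the other $y-1$ nurses leave some demand uncovered. Setting every $g_i$ equal to $g$, the chain rule gives

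$$\partial_gL(y,g)=y\,\mathbf P\big(T>N(y-1,g)\big). \tag{A1}$$

This is non-negative and non-decreasing in $g$.

b) Split the event $\{T>N(y-1,g)\}$ according to the size of $T$. If $T\ge y-1$, the event occurs unless $T=y-1$ and all $y-1$ nurses attend. If $T\le y-2$, it occurs exactly when the number $j$ of absentees satisfies $T\ge y-j$, which forces $j\ge2$. Hence (3) becomes

$$\begin{aligned}
D(y,g)={}&\Big[(1-g)\,\mathbf P(T\ge y-1)-(1-g)^y\,p_T(y-1)\Big]\\
&+\sum_{j=2}^{y-1}\binom{y-1}{j}\,\mathbf P(y-j\le T\le y-2)\;g^j(1-g)^{y-j}.
\end{aligned}\tag{A2}$$

The bracket has derivative $y\,p_T(y-1)(1-g)^{y-1}-\mathbf P(T\ge y-1)$, which is non-negative on $[0,b]$ by (4). Each function $g^j(1-g)^{y-j}$ increases on $[0,j/y]$, and $j/y\ge2/y\ge b$. $\square$

### Proof of Proposition 1

a) By (5), $W$ strictly decreases up to $y^*$, and $W(y^*+1)\ge W(y^*)$. It therefore suffices to show that

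$$\ell(y)-\ell(y+1)\le\ell(y-1)-\ell(y)\qquad\text{for all }y>y^*,$$

because all later increments of $W$ are then non-negative too. Fix $y>y^*$ and write $a,b,c$ for $\gamma(y-1),\gamma(y),\gamma(y+1)$, so that $c\le b\le(a+c)/2$.

Let $y\ge2$. The function $f=L(y-1,\cdot)$ is non-decreasing and convex by Lemma 1a), so $f(b)-f(c)\le f(a)-f(b)$. The two parts of Lemma 1 also give $D(y+1,c)\le D(y,c)\le D(y,b)$. Consequently,

$$\begin{aligned}
\ell(y)-\ell(y+1)&=\big[f(b)-D(y,b)\big]-\big[f(c)-D(y,c)-D(y+1,c)\big]\\
&\le f(a)-f(b)+D(y,b)\\
&=\ell(y-1)-\ell(y).
\end{aligned}\tag{A3}$$

The case $y=1$ arises only if $y^*=0$. Put $\pi=\mathbf P(T\ge1)$. Condition (4) at level $2$ gives $(1-c)p_T(1)\ge\pi/2$. Since $a\le\frac12$, we also have $2(1-b)\ge(1-a)+(1-c)\ge\frac32(1-c)$. By (3),

$$\ell(0)-\ell(2)=2(1-c)\pi-(1-c)^2p_T(1)\le\tfrac32(1-c)\pi\le2(1-b)\pi=2\big(\ell(0)-\ell(1)\big), \tag{A4}$$

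which is the required inequality.

b) On $[0,\infty)$, the rate (2) is non-increasing and at most $\frac12$, and $\gamma''=\beta^2\gamma(1-\gamma)(1-2\gamma)\ge0$.

It remains to deduce (4) from (6), with $b=\gamma(y)$. The first inequality is immediate. If $\mathbf P(T\ge y-2)=0$, the second reads $0\ge0$. Otherwise, $0<b\le\gamma_T(y)$ gives

$$(1-b)^{y-1}\big(y\,p_T(y-1)+p_T(y-2)\big)\ge\mathbf P(T\ge y-1)+p_T(y-2). \tag{A5}$$

Since $(1-b)^{y-1}\le1$, the terms in $p_T(y-2)$ may be dropped from both sides.

c) Write $N_y=N(y,\gamma(y))$. Since $\gamma$ is non-increasing, $N_y\le N_{y+1}$. The identity $(T-k)^+=\sum_{t\ge0}\mathbf 1\{k\le t<T\}$ and independence give

$$\frac{W(y+1)-W(y)}{w_e}=\frac{w_r}{w_e}-\sum_{t\ge0}\big(1-F_T(t)\big)\,\mathbf P(N_y\le t<N_{y+1}). \tag{A6}$$

Lowering $w_r/w_e$ or $F_T$ can only lower these increments. Negative increments stay negative, so $y^*$ cannot decrease. The former smallest minimizer remains strictly cheaper than every level below it, so the smallest minimizer cannot decrease either. $\square$

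### Proof of Proposition 2

Let $V(y)=w_ry+w_eL(y,\gamma(m))$ be the cost perceived by the myopic planner. By (3), the inequality in (7) says that $V(y+1)\ge V(y)$. Thus $V$ strictly decreases on $\{0,\dots,m\}$. For $y<m$ we have $\gamma(y)\ge\gamma(m)$, so $N(y,\gamma(y))\le N(y,\gamma(m))$ and

$$W(y)\ge V(y)>V(m)=W(m). \tag{A7}$$

Hence no level below $m$ minimizes $W$. Under the assumptions of Proposition 1a) or 1b), $y^*$ is a minimizer, and so $m\le y^*$. $\square$
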